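# The Price of Discarding Normal Directions: Optimal Budget Factors for Adversarial Risk on a Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. showed that a classifier with no normal adversarial risk has its risk at budget $\epsilon$ controlled by its in-manifold risk at budget $2\epsilon$. Their theorem is Euclidean, and they suggested that it may extend to $\ell_\infty$ attacks. We determine how far such an extension can go. With Euclidean normals it is false. With suitably bent normals it holds in every norm, and on a $d$-dimensional manifold the optimal factor at small budgets is exactly $2d/(d+1)$.

We then show that the factor 2 can hardly be improved even if the projection is replaced by an arbitrary continuous, label-independent encoder. Reaching $2-t$ requires $\exp(\Omega(t^2d))$ latent dimensions in the worst case. For small $t$, an encoder built from odd moments achieves it with $d^3+\exp(O(t^2d\log(1/t)))$ dimensions. On a randomly oriented manifold in $\mathbb R^D$ with $d\gg\log D$, discarding even one dimension costs a factor $2-o(1)$ in the $\ell_\infty$ robust radius.

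## 1 Introduction

When data lie on a low-dimensional manifold, most directions of the input space carry no information about the clean data. A natural defense is to make the classifier ignore them. Zhang et al. [1, 2] gave this idea a precise form. They split perturbations into normal and in-manifold ones and proved that, for small Euclidean budgets,

$$R^{nor}_{adv}(f,\epsilon)=0\quad\Longrightarrow\quad R_{adv}(f,\epsilon)\le R_{std}(f)+R^{in}_{adv}(f,2\epsilon).\tag{1}$$

For a distribution of full support, the hypothesis says that, ties aside, the prediction at $z$ depends only on the nearest point $\pi(z)$ of the manifold. So (1) says that one may discard the normal directions, at the price of doubling the budget.

For Euclidean attacks this price is not real, because $\pi$ is $(1+O(\epsilon))$-Lipschitz within distance $\epsilon$ of the manifold [15, Theorem 4.8]. The experiments in [1], however, use $\ell_\infty$ attacks, and the authors suggest that their analysis may carry over to that setting.

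We show that under $\ell_\infty$ attacks the price is real and that 2 is essentially its correct value. Euclidean normals can cost a factor $(1+\sqrt D)/2$, while bent normals bring this down to $2d/(d+1)$. Keeping more information helps very little. With any polynomial number $m\ge d^3$ of continuous features, the optimal factor is $2-\Theta(1/\sqrt d)$, and a constant improvement needs exponentially many features. The obstruction is topological, so it does not depend on the architecture, the sample size or the running time.

### 1.1 Related Works

**Manifold Defenses.** Many defenses map the input to a learned manifold before classifying it, for example [3]. Khoury and Hadfield-Menell [4] studied the roles of codimension and of the attack norm. Awasthi et al. [5] certify $\ell_\infty$ robustness after a linear projection, with a loss given by its $\infty\to2$ norm. Li et al. [7] bound the size of robust networks in terms of the intrinsic dimension. Our question is different: we ask how much robust radius must be lost by an arbitrary nonlinear encoder of a given latent dimension. We know of no earlier bounds on this trade-off. The example in Section 3.1 uses the mechanism of many weakly informative coordinates from Tsipras et al. [6].

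**Topological Lower Bounds.** The use of the Borsuk–Ulam theorem against continuous encoders goes back to DeVore, Howard and Micchelli [8], who bound the error of reconstructing the input. Here the input need not be reconstructed, and only the clean point on the manifold matters. Adams, Bush and Frick [9] derived Borsuk–Ulam theorems from packings of lines, and Lim, Mémoli and Wang [10] use greedy packings to study Vietoris–Rips complexes of spheres. Our lower bound is close to these arguments in spirit.

**Convex Geometry.** The number $2d/(d+1)$ is Bohnenblust's bound on the Jung constant of a normed space [11], and our $d$-dimensional encoder is a continuous form of that bound. Our moment encoder uses tensor powers, as do Barvinok's approximation of convex bodies [12] and Alon's rank bound [13]. What we add is that an odd moment records in which directions the set of possible clean points is lopsided.

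## 2 THE BUDGET FACTOR OF AN ENCODER

We first fix notation and define the factor to be optimized. The main results are in Section 2.3. Labels are binary throughout.

### 2.1 Data Manifold

Let $\|\cdot\|$ be a norm on $\mathbb R^D$. Write $B_r(x)$ for the closed ball and $B_r(A)=\bigcup_{x\in A}B_r(x)$. Let $\mathcal M\subset\mathbb R^D$ be a compact smooth submanifold without boundary, of dimension $d\ge2$. Put

$$\mathcal M_\epsilon=B_\epsilon(\mathcal M),\qquad K_z=\mathcal M\cap B_\epsilon(z).$$

Thus $\mathcal M_\epsilon$ is the set of possible inputs, and $K_z$ is the set of clean points that could have produced $z$.

Let $P_x$ be the orthogonal projection onto the tangent space $T_x\mathcal M$. Let $\pi$ be the Euclidean nearest-point map, which is smooth near $\mathcal M$. For $x,x'\in\mathcal M$ and small $v\in T_x\mathcal M$, Taylor's theorem and compactness give

$$\|(x'-x)-P_x(x'-x)\|=O(\|x'-x\|^2),\qquad \|\pi(x+v)-(x+v)\|=O(\|v\|^2).\tag{2}$$

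Also $\|\pi(z)-z\|=O(\epsilon)$ on $\mathcal M_\epsilon$. The implied constants here depend only on $\mathcal M$ and the norm.

### 2.2 Risks and Encoders

A score function is a continuous real function. For a distribution $p$ on $\mathcal M\times\{-1,1\}$, we use the risks of [1], with closed balls:

$$R_{adv}(f,r)=\Pr_{(x,y)\sim p}\big[\exists z\in B_r(x): yf(z)\le0\big],$$

$$R^{in}_{adv}(f,r)=\Pr_{(x,y)\sim p}\big[\exists z\in B_r(x)\cap\mathcal M: yf(z)\le0\big].$$

The standard risk $R_{std}$ is the case $r=0$. The normal risk $R^{nor}_{adv}$ allows only those $z\in B_r(x)$ for which $z-x$ is nonzero and orthogonal to $T_x\mathcal M$.

**Definition 1 (Encoder).** An $m$-dimensional encoder at budget $\epsilon$ is a continuous map $\Phi:\mathcal M_\epsilon\to Z$, where $Z$ is a smooth $m$-manifold. It may depend on $\mathcal M$, the norm and $\epsilon$, but not on $p$.

The fibers of $\Phi$ play the role of the normal directions. Examples are the projection $\pi:\mathcal M_\epsilon\to\mathcal M$ and any continuous network with $m$ outputs.

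**Definition 2 (Budget Factor).** The factor $\kappa(\Phi)$ is the infimum of those $\beta>0$ such that, for every distribution $p$,

$$\inf_g R_{adv}(g\circ\Phi,\epsilon)\le\inf_f R_{adv}(f,\beta\epsilon).$$

Here $g$ and $f$ range over score functions on $Z$ and $\mathbb R^D$, respectively. Define

$$\kappa(\mathcal M,m)=\limsup_{\epsilon\to0}\ \inf_\Phi\kappa(\Phi),\qquad \beta(d,m)=\sup\kappa(\mathcal M,m).$$

The infimum is over $m$-dimensional encoders at budget $\epsilon$. The supremum is over all $D$, all norms on $\mathbb R^D$ and all $d$-dimensional $\mathcal M$.

Adding constant latent coordinates shows that both quantities are nonincreasing in $m$.

### 2.3 Main Result: The Optimal Factor

**Theorem 1 (Optimal Budget Factor).** *There are absolute constants $c,C>0$ such that the following hold for $m\ge d\ge2$.*

*(i)* $\displaystyle\beta(d,d)=\frac{2d}{d+1}$.

*(ii) If $d^3\le m\le2^d$, then*

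$$c\sqrt{\frac{\ln m}{d\,\ln(ed/\ln m)}}\ \le\ 2-\beta(d,m)\ \le\ C\min\left\{\sqrt{\frac{\ln m}{d}},\ \frac{\ln m}{\sqrt d\,\ln d}\right\}.$$

*(iii)* $\ \frac14\,m^{-2/(d-1)}\le\beta(d,m)-1\le C\,m^{-2/(d-1)}$.

*All three statements remain true if the supremum defining $\beta(d,m)$ is restricted to the $\ell_\infty$ norm and to round spheres.*

**Remark:**

1. For $d^3\le m\le d^A$ with $A$ fixed, part (ii) gives $\beta(d,m)=2-\Theta(1/\sqrt d)$.
2. The proof shows that $\beta(d,m)\le2-t$ forces $m\ge e^{t^2(d-1)/8}$. Conversely, for $t$ below an absolute constant, $m=d^3+e^{O(t^2d\ln(1/t))}$ suffices.
3. The logarithmic gap in (ii) is the gap in Alon's bound on the rank of perturbed identity matrices [13], which to our knowledge is still open (see [14]). By Theorem 2 below, removing the factor $\ln(ed/\ln m)$ would close that gap too.

The lower bounds come from a single condition on a single tangent space.

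**Definition 3 (Incoherent Subspace).** Let $0\le\delta<1$. A subspace $T\subset\mathbb R^D$ is $\delta$-incoherent if it contains vectors $u_1,\dots,u_D$ such that the $i$-th coordinate of $u_i$ is 1 and all its other coordinates have absolute value at most $\delta$.

**Theorem 2 (Lower Bound for All Encoders).** *Use the $\ell_\infty$ norm. Suppose that $T_q\mathcal M$ is $\delta$-incoherent for some $q\in\mathcal M$, and let $1\le\beta<2/(1+\delta)$. For every sufficiently small $\epsilon$ there are distributions $p_1,\dots,p_D$ with the following properties.*

1. *Under $p_i$, the classifier $f_i(z)=z_i-q_i$ has $R_{adv}(f_i,\beta\epsilon)=0$.*
2. *For every $m$-dimensional encoder $\Phi$, there are at least $D-m$ indices $i$ such that, under $p_i$, every $g$ has $R_{adv}(g\circ\Phi,\epsilon)\ge1/2$.*

*In particular, $\kappa(\mathcal M,m)\ge2/(1+\delta)$ for every $m<D$.*

The $D$ tasks are fixed before the encoder is chosen, and each is solved by thresholding one coordinate. The count $D-m$ is exact, since an encoder that keeps $m$ coordinates solves the corresponding $m$ tasks. Rescaling $\mathcal M$ gives examples at any prescribed $\epsilon$.

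### 2.4 The Factor when the Manifold is Randomly Oriented

Incoherence is the typical situation once $d\gg\log D$.

**Corollary 1.** *Use the $\ell_\infty$ norm, let $0<\delta<1$, and rotate any fixed $\mathcal M$ by a uniformly random orthogonal matrix. With probability at least $1-D^2(1+\delta^2)^{-d/2}$, the rotated manifold satisfies*

$$\frac2{1+\delta}\le\kappa(\mathcal M,m)\le\frac{2d}{d+1}\qquad\text{for all } d\le m\le D-1.$$

*Proof.* The upper bound is Theorem 1(i). For the lower bound, a rotated tangent space has the law of the column space of a standard Gaussian $D\times d$ matrix $G$. Let $g_1,\dots,g_D$ be its rows and put $u_i=Gg_i/\|g_i\|_2^2$. The $i$-th coordinate of $u_i$ is 1. Given $g_i$, any other coordinate is $N(0,\|g_i\|_2^{-2})$. It therefore exceeds $\delta$ in absolute value with probability at most

$$\mathbb E\,e^{-\delta^2\|g_i\|_2^2/2}=(1+\delta^2)^{-d/2}.$$

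Apply a union bound and Theorem 2. ∎

The identity encoder has factor at most 1, so nearly the whole loss occurs between $m=D$ and $m=D-1$. For instance, take $D=224\cdot224\cdot3$, $d=3000$ and $\delta=0.14$. With probability above $0.99$, discarding one dimension costs a factor above $1.75$.

### 2.5 Proofs of Theorems 1 and 2

We outline the proof of Theorem 1 here and give it in full in Appendix A. We then prove Theorem 2, whose proof does not use Theorem 1.

#### 2.5.1 Proof Sketch of Theorem 1

The Gram matrix of $m+1$ unit vectors in $\mathbb R^d$ with small inner products has an incoherent column space. The lower bounds follow by applying Theorem 2 to a regular simplex, a greedy packing and a Reed–Solomon code.

For the upper bounds, it suffices to ensure that $K_z$ and $K_{z'}$ are close whenever $\Phi(z)=\Phi(z')$. For (i), the encoder outputs an approximate centroid of $K_z$.

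For (ii), suppose that two such sets have the same centroid and contain points almost $4\epsilon$ apart. Then, along some linear functional, one set lies almost entirely to the right of the centroid and the other almost entirely to the left. We attach to each set an odd moment tensor that is positive in every direction in which the set is this lopsided. The two sets then receive different tensors.

For (iii), the encoder records enough linear functionals to approximate the norm on the tangent space.

#### 2.5.2 Proof of Theorem 2

We use the Conner–Floyd form of the Borsuk–Ulam theorem ([16, §33]; see also the introduction of [17]): *if a continuous map $F$ from $S^m$ to a smooth $m$-manifold induces zero on $H_m(\,\cdot\,;\mathbb Z_2)$, then $F(w)=F(-w)$ for some $w$.* The hypothesis holds whenever $F$ extends continuously over the ball.

Choose $b$ with $\beta<b<2/(1+\delta)$, and set

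$$a=\frac{b(1-\delta)}2,\qquad \gamma=\min\Big\{b-\beta,\ 1-\frac{b(1+\delta)}2\Big\}>0.$$

Then $0<a<1$ and

$$b-a=a+b\delta=\frac{b(1+\delta)}2\le1-\gamma.\tag{3}$$

Let $u_1,\dots,u_D\in T_q\mathcal M$ be as in Definition 3. For $y=\pm1$ define

$$U_i^y=\{x\in\mathcal M:\ \|x-q-yb\epsilon u_i\|_\infty<\gamma\epsilon\}.$$

These sets are open in $\mathcal M$, and by (2) they are nonempty for small $\epsilon$. Under $p_i$, draw $y$ uniformly and then draw $x$ uniformly from $U_i^y$.

**One Coordinate Is Robust.** If $x\in U_i^y$, then $y(x_i-q_i)>(b-\gamma)\epsilon\ge\beta\epsilon$. Hence $R_{adv}(f_i,\beta\epsilon)=0$ under $p_i$.

**Every Point of a Facet Attacks a Whole Class.** Let $w\in[-a,a]^D$ have $w_i=a$. By (3), $\|w-bu_i\|_\infty\le1-\gamma$. Therefore

$$q+y\epsilon w\in B_\epsilon(x)\qquad\text{for } y=\pm1\text{ and all }x\in U_i^y.\tag{4}$$

Call $i$ *lost* if $\Phi(q+\epsilon w)=\Phi(q-\epsilon w)$ for some such $w$. In that case $g\circ\Phi$ takes a common value $s$ at these two points. Choose $y$ with $ys\le0$. By (4), every point of $U_i^y$ has an adversarial example. So $R_{adv}(g\circ\Phi,\epsilon)\ge1/2$ under $p_i$.

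**At Most $m$ Indices Are Not Lost.** Let $I$ be any set of $m+1$ indices, and let

$$Q_I=\{w\in[-a,a]^D: w_l=0\text{ for }l\notin I\}.$$

Since $a<1$, the map $w\mapsto\Phi(q+\epsilon w)$ is defined and continuous on all of $Q_I$. Radial projection identifies the relative boundary of $Q_I$ with $S^m$ and respects antipodes. By the Conner–Floyd theorem, some $w$ on this boundary has $\Phi(q+\epsilon w)=\Phi(q-\epsilon w)$.

Some $i\in I$ has $|w_i|=a$, and after replacing $w$ by $-w$ if necessary, $w_i=a$. Thus every set of $m+1$ indices contains a lost index, so at least $D-m$ indices are lost. ∎

## 3 EXAMPLES

We now return to the decomposition (1). Two examples, in which the risks can be computed exactly, settle what becomes of it under $\ell_\infty$ attacks.

### 3.1 A Circle: Euclidean Normals Fail

**Proposition 1.** *Use the $\ell_\infty$ norm. Let $D\ge3$, $\epsilon>0$ and $0<\beta<(1+\sqrt D)/2$. There are a round circle, a distribution on it and a linear score function $f$ with*

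$$R_{std}(f)=R^{nor}_{adv}(f,\epsilon)=R^{in}_{adv}(f,\beta\epsilon)=0,\qquad R_{adv}(f,\epsilon)=1.$$

*Proof.* Let $u=(1,t,\dots,t)$ with $t=1/(\sqrt D+1)$. Then $\|u\|_1=\sqrt D$ and $\|u\|_2^2=2\sqrt D/(\sqrt D+1)$, so

$$\lambda:=\|u\|_1/\|u\|_2^2=(1+\sqrt D)/2.$$

Let $\mathcal M$ be the circle of Euclidean radius $2\sqrt D\,\epsilon$ about the origin in the plane $H=\operatorname{span}(u,e_2-e_3)$. Put $f(z)=\langle u,z\rangle$. On $H$ we have $f(x)=\|u\|_2^2x_1$. Draw $x$ uniformly from the nonempty set $\{x\in\mathcal M:\beta\epsilon<|x_1|<\lambda\epsilon\}$, and let $y=\operatorname{sign}x_1$.

An in-manifold perturbation of size $\beta\epsilon$ preserves the sign of $x_1$. So the standard and in-manifold risks vanish.

A normal perturbation has the form $\alpha x+n$ with $n\perp H$. If its $\ell_\infty$ norm is at most $\epsilon$, then $|\alpha|\le1/2$. It multiplies $f$ by $1+\alpha>0$, so the normal risk vanishes.

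Finally, $z=x-y\epsilon(1,\dots,1)$ has $yf(z)=\|u\|_2^2(|x_1|-\lambda\epsilon)<0$. ∎

For $D\ge10$ we may take $\beta=2$, so (1) fails in $\ell_\infty$. The Nearby-Normal-Risk term of [1] does not repair it: that term is zero here, because normal perturbations preserve the sign of $f$ at every point of $\mathcal M$. Mixing in a small amount of the uniform distribution on the circle, labeled in the same way, gives a counterexample of full support.

### 3.2 A Sphere: The Best Bent Normals

**Proposition 2.**

*(i) For every norm, every $\mathcal M$, every $\eta>0$ and all small $\epsilon$, there is a continuous retraction $\sigma:\mathcal M_\epsilon\to\mathcal M$ that moves points by at most $(1+\eta)\epsilon$ and has the following property. If the sign of $f$ is constant on each fiber of $\sigma$, then for every $p$,*

$$R_{adv}(f,\epsilon)\le R^{in}_{adv}\Big(f,\big(\tfrac{2d}{d+1}+\eta\big)\epsilon\Big).$$

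*(ii) Let $\mathcal M$ be the Euclidean unit sphere in $\mathbb R^{d+1}$, with $\ell_\infty$ attacks. If $1\le\beta<2d/(d+1)$ and $\epsilon$ is small, then for every continuous $\sigma:\mathcal M_\epsilon\to\mathcal M$ there are $p$ and $g$ with*

$$R_{std}(g)=R^{in}_{adv}(g,\beta\epsilon)=0,\qquad R_{adv}(g\circ\sigma,\epsilon)\ge1/2.$$

*Proof.* For (i), take $\sigma$ from Lemma 3 in the appendix. If $z$ is an adversarial example for $x$, then so is $\sigma(z)\in\mathcal M$, and it lies within the stated budget.

For (ii), the tangent space at $(1,\dots,1)/\sqrt{d+1}$ contains the vectors $e_i-\frac1d\sum_{l\ne i}e_l$, so it is $(1/d)$-incoherent. Apply Theorem 2 with $m=d$ and $D=d+1$. For a lost index $i$, take $p=p_i$ and $g=f_i|_{\mathcal M}$. ∎

## 4 CONCLUSION

Under $\ell_\infty$ attacks, the doubling of the budget in the decomposition of Zhang et al. is essentially optimal. The best normal fibers give the factor $2d/(d+1)$, and in the worst case a constant improvement requires exponentially many latent dimensions.

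Our lower bounds concern continuous encoders shared between tasks. They do not apply to a representation trained for one known labeling. Our upper bounds are for small budgets and make no claim about computation. The order of $2-\beta(d,m)$ for $d<m<d^3$ remains open, as does the logarithmic gap in Theorem 1(ii).

## Appendix A: PROOF OF THEOREM 1

### A.1 Lower Bounds on $\beta(d,m)$

The three packings in the next lemma are standard. The third is DeVore's [18].

**Lemma 1.** *Let $m\ge d\ge2$ and $0<\delta<1$. In each of the following cases, some round $d$-sphere in $(\mathbb R^{m+1},\ell_\infty)$ has $\kappa(\mathcal M,m)\ge2/(1+\delta)$:*

*(a) $m=d$ and $\delta=1/d$;*

*(b) $\delta^2>1-m^{-2/(d-1)}$;*

*(c) $d\ge4$ and $\delta=10\ln m/(\sqrt d\ln d)$.*

*Proof.* It suffices to find $m+1$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $\delta$ in absolute value. The columns of their Gram matrix lie in a $d$-dimensional subspace of $\mathbb R^{m+1}$. This subspace is $\delta$-incoherent and is tangent to some round $d$-sphere, so Theorem 2 applies.

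(a) Take the vertices of a regular simplex.

(b) Fix a unit vector $v_0$ and let $v$ be uniform on the sphere. The variable $1-\langle v,v_0\rangle^2$ has density proportional to $s^{(d-3)/2}(1-s)^{-1/2}$ on $(0,1)$. Since $(1-s)^{-1/2}$ is increasing, its distribution function is at most $s^{(d-1)/2}$. Hence

$$\Pr\big[|\langle v,v_0\rangle|>\delta\big]\le(1-\delta^2)^{(d-1)/2}<1/m.$$

So $m+1$ vectors can be chosen greedily.

(c) Choose a prime $n$ with $\sqrt d/2\le n\le\sqrt d$. Since also $n\ge2$, we have $n\ge d^{1/4}$. Put $h=\lceil\ln m/\ln n\rceil\le5\ln m/\ln d$, so that $h/n\le\delta<1$. There are $n^{h+1}\ge m+1$ polynomials of degree at most $h$ over $\mathbb F_n$, and any two of their graphs share at most $h$ points. The normalized indicator vectors of these graphs lie in $\mathbb R^{n^2}\subset\mathbb R^d$ and have inner products in $[0,h/n]$. ∎

Case (a) gives $\beta(d,d)\ge2d/(d+1)$.

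In case (b), let $\delta$ decrease to $\delta_0=(1-m^{-2/(d-1)})^{1/2}$. We obtain

$$\beta(d,m)-1\ge\frac{1-\delta_0^2}{(1+\delta_0)^2}\ge\frac14m^{-2/(d-1)},\qquad 2-\beta(d,m)\le2\delta_0\le\sqrt{\frac{8\ln m}{d-1}}.$$

Case (c) gives $2-\beta(d,m)\le20\ln m/(\sqrt d\ln d)$. If the value of $\delta$ in (c) is at least 1, this bound holds anyway because $\beta(d,m)\ge1$. The range in part (ii) is nonempty only for $d\ge10$, so all the lower bounds on $\beta(d,m)$ are proved.

### A.2 The Upper Bound in (i)

Say that $\Phi$ *confuses* $x,x'\in\mathcal M$ if there are $z,z'$ with $x\in K_z$, $x'\in K_{z'}$ and $\Phi(z)=\Phi(z')$.

**Lemma 2.** *If every pair confused by $\Phi$ satisfies $\|x-x'\|\le2\beta\epsilon$, then $\kappa(\Phi)\le\beta$.*

*Proof.* Fix $p$ and $f$. For $y=\pm1$ let

$$A_y=\{x\in\mathcal M: yf>0\text{ on }B_{\beta\epsilon}(x)\},$$

which is open in $\mathcal M$. A point of $A_1$ and a point of $A_{-1}$ are more than $2\beta\epsilon$ apart, since otherwise $f$ would have both signs at their midpoint.

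Given $\eta>0$, choose compact sets $C_y\subset A_y$ with $p((A_y\setminus C_y)\times\{y\})\le\eta$. By hypothesis, the compact sets $\Phi(B_\epsilon(C_1))$ and $\Phi(B_\epsilon(C_{-1}))$ are disjoint. Urysohn's lemma gives a continuous $g$ equal to $y$ on $\Phi(B_\epsilon(C_y))$. Then

$$R_{adv}(g\circ\Phi,\epsilon)\le R_{adv}(f,\beta\epsilon)+2\eta.$$

Let $\eta\to0$ and take the infimum over $f$. ∎

**Lemma 3 (Centroid Retraction).** *For every $\eta>0$ and all small $\epsilon$, there is a continuous $\sigma:\mathcal M_\epsilon\to\mathcal M$ that fixes $\mathcal M$ pointwise and satisfies*

$$\|z-\sigma(z)\|\le(1+\eta)\epsilon,\qquad\|x-\sigma(z)\|\le\Big(\frac{2d}{d+1}+\eta\Big)\epsilon\quad\text{for all }x\in K_z.$$

*Proof.* Put $\rho=(1+\eta/3)\epsilon$. For $z\in\mathcal M_\epsilon$, let $q=\pi(z)$ and

$$L_z=(q+T_q\mathcal M)\cap B_\rho(z).$$

If $x\in K_z$, then $\|x-q\|=O(\epsilon)$. By (2), the point $\bar x=q+P_q(x-q)$ is within $O(\epsilon^2)$ of $x$. For small $\epsilon$ it therefore lies in the interior of $B_\rho(z)$. Since $K_z$ is nonempty, $L_z$ is a $d$-dimensional convex body. Let $s(z)$ be its centroid, and set $\sigma(z)=\pi(s(z))$. By (2), $\|\sigma(z)-s(z)\|=O(\epsilon^2)$.

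The first inequality follows from $s(z)\in B_\rho(z)$. For the second we use Minkowski's theorem [19]: a convex body $L\subset\mathbb R^d$ with centroid at the origin contains $-L/d$. So $L_z$ contains both $\bar x$ and $s(z)-(\bar x-s(z))/d$. As $L_z$ has diameter at most $2\rho$,

$$(1+1/d)\,\|\bar x-s(z)\|\le2\rho.$$

The second inequality follows for small $\epsilon$.

If $z\in\mathcal M$, then $L_z$ is symmetric about $z$, so $\sigma(z)=z$.

For continuity, choose locally a continuous orthonormal frame $F_z$ of $T_{\pi(z)}\mathcal M$. In this frame, $L_z$ is the uniformly bounded set

$$\{t\in\mathbb R^d:\|\pi(z)+F_zt-z\|\le\rho\}.$$

The function of $t$ appearing here is convex with minimum below $\rho$, so its level set at $\rho$ has measure zero. Hence the indicators of these sets converge almost everywhere along any convergent sequence of points $z$. By dominated convergence, $s$ is continuous. ∎

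The map $\sigma$ is a $d$-dimensional encoder, and any pair it confuses is within $2(\frac{2d}{d+1}+\eta)\epsilon$. Lemma 2 gives $\beta(d,d)\le2d/(d+1)$, which completes (i).

For the rest of the appendix, fix $\eta=2/(d+1)$, so that

$$\|x-\sigma(z)\|\le2\epsilon\qquad\text{for all }x\in K_z.\tag{5}$$

### A.3 The Upper Bound in (ii)

We use the Kiefer–Wolfowitz theorem [20] in the following form: *if $S$ is a nonempty compact subset of an $r$-dimensional vector space, there is a probability measure $\nu$ on $S$ such that $\max_S\Lambda^2\le r\int\Lambda^2\,d\nu$ for every linear functional $\Lambda$.*

**Lemma 4 (Odd Moment Encoder).** *For an integer $j\ge1$, put*

$$k=2j+1,\qquad r_j=\binom{d+j-1}{j},\qquad\theta_j=2^{-1/k}\,r_j^{-1/(2j)}.$$

*If $m\ge d+\binom{d+k-1}{k}$, then $\beta(d,m)\le2-\dfrac{\theta_j}{1+\theta_j}$.*

*Proof.* Fix $b$ with $2/(1+\theta_j)<b<2$. Let $B^*$ be the unit ball of the dual norm, and define

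$$X=\{(z,\varphi)\in\mathcal M_\epsilon\times B^*:\ \varphi(x-\sigma(z))\ge b\epsilon\text{ for some }x\in K_z\}.$$

This set is compact, being the projection of a compact set of triples $(z,\varphi,x)$.

For a tensor $Q\in(\mathbb R^D)^{\otimes k}$, write $Q[\varphi]=\varphi^{\otimes k}(Q)$. Since $k$ is odd, $Q[-\varphi]=-Q[\varphi]$.

**Step 1: a tensor for each input.** Fix $z$, put $q=\sigma(z)$, and let

$$V=\{P_q(x-q):x\in K_z\}\subset T_q\mathcal M.$$

Apply the Kiefer–Wolfowitz theorem to $\{v^{\otimes j}:v\in V\}$, which lies in the $r_j$-dimensional space $\operatorname{Sym}^j(T_q\mathcal M)$. By Carathéodory's theorem the measure may be taken finitely supported, so it lifts to a probability measure $\nu$ on $V$ with

$$\int\varphi(v)^{2j}\,d\nu\ge\frac1{r_j}\max_{v\in V}\varphi(v)^{2j}\qquad\text{for all }\varphi.\tag{6}$$

Put $Q_z=\int v^{\otimes k}\,d\nu\in\operatorname{Sym}^k(T_q\mathcal M)$. We claim that $Q_z[\varphi]>0$ whenever $(z,\varphi)\in X$.

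Let $(z,\varphi)\in X$. Some $x\in K_z$ has $\varphi(x-q)\ge b\epsilon$. Since $K_z$ has diameter at most $2\epsilon$, every $x'\in K_z$ has $\varphi(x'-q)\ge-(2-b)\epsilon$. By (2) and (5), there is a constant $C_0$, depending only on $\mathcal M$ and the norm, such that

$$\max_V\varphi\ge(b-C_0\epsilon)\epsilon,\qquad\min_V\varphi\ge-(2-b+C_0\epsilon)\epsilon.$$

If $s\ge0$ and $t\ge-s$, then $t^k\ge|t|^k-2s^k$. Together with Jensen's inequality and (6), this gives

$$\begin{aligned}Q_z[\varphi]&\ge\Big(\int\varphi(v)^{2j}\,d\nu\Big)^{k/(2j)}-2(2-b+C_0\epsilon)^k\epsilon^k\\&\ge2\epsilon^k\Big[\theta_j^k(b-C_0\epsilon)^k-(2-b+C_0\epsilon)^k\Big].\end{aligned}$$

Because $\theta_jb>2-b$, the last expression is positive for all small $\epsilon$, uniformly in $(z,\varphi)$. This proves the claim.

**Step 2: a continuous choice.** For $z,z'\in\mathcal M_\epsilon$, put

$$Q_z(z')=P_{\sigma(z')}^{\otimes k}Q_z\in\operatorname{Sym}^k(T_{\sigma(z')}\mathcal M).$$

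This is continuous in $z'$ and equals $Q_z$ at $z'=z$. The set $\{(z',\varphi)\in X:Q_z(z')[\varphi]\le0\}$ is compact, and by Step 1 its projection to $\mathcal M_\epsilon$ misses $z$. Let $O_z$ be the complement of that projection, an open neighborhood of $z$.

Take a finite subcover $O_{z_1},\dots,O_{z_n}$ of $\mathcal M_\epsilon$ and a subordinate partition of unity $\psi_1,\dots,\psi_n$. Then

$$Q(z)=\sum_i\psi_i(z)\,Q_{z_i}(z)\in\operatorname{Sym}^k(T_{\sigma(z)}\mathcal M)$$

is continuous, and

$$Q(z)[\varphi]>0\qquad\text{for all }(z,\varphi)\in X.\tag{7}$$

Define $\Phi(z)=(\sigma(z),Q(z))$. It takes values in the total space of the vector bundle $\operatorname{Sym}^k(T\mathcal M)$, a smooth manifold of dimension $d+\binom{d+k-1}{k}$.

**Step 3: confused pairs are close.** Let $\Phi(z)=\Phi(z')=(q,Q)$, $x\in K_z$ and $x'\in K_{z'}$. Suppose that $\|x-x'\|\ge(2+b)\epsilon$. Choose $\varphi\in B^*$ with $\varphi(x-x')=\|x-x'\|$. Then

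$$\varphi(x-q)+(-\varphi)(x'-q)\ge(2+b)\epsilon.$$

By (5), each summand is at most $2\epsilon$, so each is at least $b\epsilon$. Thus $(z,\varphi)$ and $(z',-\varphi)$ both lie in $X$. By (7), $Q[\varphi]$ and $Q[-\varphi]$ are both positive, which contradicts oddness.

Lemma 2 now gives $\kappa(\Phi)\le1+b/2$. Let $b$ decrease to $2/(1+\theta_j)$. ∎

It remains to choose $j$. Let $d^3\le m\le2^d$, and put

$$L=\ln(ed/\ln m)\ge1,\qquad t=(\ln m)/L\le d.$$

If $t<30$, take $k=3$. Lemma 4 applies because $d+\binom{d+2}3\le d^3\le m$.

Otherwise, let $k$ be the largest odd integer with $k\le t/10$. The function $s\mapsto s\ln(4ed/s)$ is increasing on $(0,d]$, so

$$\ln\Big(d+\binom{d+k-1}{k}\Big)\le k\ln\frac{4ed}{k}\le\frac t{10}\big(\ln40+L+\ln L\big)\le tL=\ln m.$$

So Lemma 4 applies again.

In both cases $j=(k-1)/2$ satisfies $t/50\le j\le d$. Since $r_j\le(2ed/j)^j$ and $\theta_j\le1$,

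$$2-\beta(d,m)\ge\frac{\theta_j}2\ge2^{-4/3}\sqrt{\frac{j}{2ed}}\ge c\sqrt{\frac{\ln m}{d\,\ln(ed/\ln m)}}.$$

This completes (ii).

### A.4 The Upper Bound in (iii)

We use the theorem of Naszódi, Nazarov and Ryabogin [21]: *there is an absolute $A\ge1$ such that, for every convex body $K\subset\mathbb R^d$ with centroid at the origin and every $\gamma\in(0,1/2)$, some polytope $P$ with at most $N=\lfloor A^d\gamma^{-(d-1)/2}\rfloor$ vertices satisfies $(1-\gamma)K\subset P\subset K$.*

For $q\in\mathcal M$, apply this to the dual unit ball of $(T_q\mathcal M,\|\cdot\|)$, and extend the vertices by the Hahn–Banach theorem. We obtain $\varphi_{q,1},\dots,\varphi_{q,N}\in B^*$ with

$$\max_l\varphi_{q,l}(v)\ge(1-\gamma)\|v\|\qquad\text{for all }v\in T_q\mathcal M.$$

Secant directions of $\mathcal M$ near $q$ approach $T_q\mathcal M$, and $(1-\gamma)(1+2\gamma)>1$. So $q$ has an open neighborhood $W_q$ in $\mathcal M$ such that

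$$\|x-x'\|\le(1+2\gamma)\max_l\varphi_{q,l}(x-x')\qquad\text{for all }x,x'\in W_q.\tag{8}$$

By compactness, there is $\rho>0$ such that each set $\mathcal M\cap B_{2\rho}(x)$ with $x\in\mathcal M$ lies in some $W_q$.

Cover $\mathcal M$ by finitely many open sets of diameter below $\rho$, split into families $\mathcal V_0,\dots,\mathcal V_d$ that each consist of pairwise disjoint sets. For example, take the open vertex stars in the barycentric subdivision of a fine triangulation, grouped by the dimension of the original face. For each set $V$ of the cover, choose $q(V)$ with $\mathcal M\cap B_\rho(V)\subset W_{q(V)}$. Let $(\psi_V)$ be a subordinate partition of unity, and define

$$\Phi(z)=\Big(\sigma(z),\ \Big(\sum_{V\in\mathcal V_s}\psi_V(\sigma(z))\,\varphi_{q(V),l}(z)\Big)_{0\le s\le d,\ 1\le l\le N}\Big)\in\mathcal M\times\mathbb R^{(d+1)N}.$$

Let $2\epsilon\le\rho$. Suppose that $\Phi(z)=\Phi(z')$, $x\in K_z$ and $x'\in K_{z'}$. Choose $V$ with $\psi_V(\sigma(z))>0$. No other set in the family of $V$ contributes at $\sigma(z)$, so $\varphi_{q(V),l}(z)=\varphi_{q(V),l}(z')$ for all $l$. Hence $\varphi_{q(V),l}(x-x')\le2\epsilon$ for all $l$.

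By (5), both $x$ and $x'$ lie in $W_{q(V)}$. So (8) gives $\|x-x'\|\le2(1+2\gamma)\epsilon$, and Lemma 2 gives $\kappa(\Phi)\le1+2\gamma$.

With $A'=(3A)^4$, the latent dimension satisfies

$$d+(d+1)N\le(A'/\gamma)^{(d-1)/2}.$$

Given $m\ge d$, put $\gamma=A'm^{-2/(d-1)}$. If $\gamma<1/2$, this encoder shows that $\beta(d,m)\le1+2\gamma$. If $\gamma\ge1/2$, the same inequality follows from (i). This proves (iii) and completes the proof of Theorem 1. ∎
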